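# Exact theory of learning from queries in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a variational principle for Bayesian query learning in networks with any fixed number of first-layer units, fully connected or tree-like, in the limit of many inputs. It shows that Sollich's replica equations for the large tree-committee machine are exact, and it determines the constant $c$ in the exponential decay of the generalization error. Wide trees with $L$ hidden layers have $c=2^{-L}\ln 2$. In threshold networks of fixed size, query by committee has a decay constant independent of the architecture. Queries orthogonal to all mean weight vectors gain exactly one bit in every odd threshold network, yet their decay constant can be exponentially small in the number of hidden units. A modified construction attains $c=\ln 2$ in every threshold network.

&nbsp;

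A student that chooses its own training inputs need not spend examples on outputs it can already predict. The usual prescription for such *query learning* is to make each answer as informative as possible, so that the entropy of the weight distribution falls by up to one bit per query. What matters in the end, however, is the generalization error $\epsilon_g$. In the perceptron, informative queries give $\epsilon_g\approx e^{-c\alpha}$, where $\alpha$ is the number of queries per weight [1,2]. In a multi-layer network one must also know how the information is shared among the hidden units.

Sollich [3] studied this problem for a tree-committee machine (TCM) with $K\to\infty$ hidden units. Using replicas, he found $c=\frac12\ln2$. He also proposed constructing queries orthogonal to the mean weight vectors (for the perceptron, see Ref. [4]). He left two questions open. How does $c$ depend on the architecture, and can it be as small as $O(1/\ln K)$, as VC-dimension bounds allow? And does the construction give minimum entropy queries in fully connected and general two-layer networks? Replica formulae have since been established for *independent* examples, in single-layer networks [5] and, originally under a technical assumption, in committee machines [6]. High-dimensional studies of example selection have treated fixed pools [7] and on-line rules [8], while the guarantees for special query algorithms [9,10] are worst case bounds. These works do not cover a multi-layer student whose queries depend on its own posterior. In this paper we treat that problem rigorously and answer both questions.

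The teacher has $K$ first-layer units. Their weight vectors $w_i$ are the columns of an $n\times K$ matrix $W$ with $N=nK$ independent standard Gaussian entries. Unit $i$ receives $x_i\in\mathbb R^n$ and has the field $\lambda_i=x_i^{\rm T}w_i/\sqrt n$. In a *tree* the input is $x=(x_1,\dots,x_K)$; in a *fully connected* network every $x_i$ equals $x$. Random inputs are standard Gaussian. The output $y=\pm1$ equals $+1$ with probability $\varphi(\lambda)$. The known function $\varphi$ is continuous almost everywhere (a.e.) and not a.e. constant.

A *threshold network*, of any depth, has $y=g(\operatorname{sgn}\lambda_1,\dots,\operatorname{sgn}\lambda_K)$ for a Boolean function $g$ that depends on all its arguments. The lengths of the $w_i$ are then irrelevant, so our prior is equivalent to the spherical one of Ref. [3]. Weights in higher layers enter only through the $2^K$ bits that specify $g$. This number does not grow with $n$, and we take these bits as given.

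For $n\times K$ matrices, $[A,A']$ denotes $A^{\rm T}A'/n$ in the fully connected case and its diagonal part in a tree. Accordingly, the $K\times K$ matrices $P,Q,h,D$ below are symmetric in the first case and diagonal in the second. They are ordered as quadratic forms, $\mathbf 1$ is the identity, and $P\cdot Q=\operatorname{tr}(PQ)/2K$. We write $|\cdot|$ and $\|\cdot\|$ for the Frobenius and operator norms.

After $p=\lfloor\alpha N\rfloor$ steps, let $M$ be the posterior mean of $W$, with columns $M_i$. Let $v(x)$ be the posterior probability of the answer $+1$ to the input $x$. We consider two kinds of rule.

*Filtering* draws random inputs and accepts each with probability $a(v(x))$, where $a$ is continuous on $[0,1]$ and positive on $(0,1)$. (If acceptance has probability zero, a random input is used.) Random examples correspond to $a=1$, and query by committee with $2k$ members to $a(v)=\binom{2k}{k}[v(1-v)]^k$. The limit $k\to\infty$ gives the exact minimum entropy queries of Ref. [3].

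*Construction* draws $b\in\mathbb R^K$ from a fixed distribution of finite support. In a fully connected network it asks $x=x^\perp+Mb/\sqrt n$, where $x^\perp$ is a random input projected orthogonally to all the $M_i$. In a tree it asks $x_i=x_i^\perp+b_iM_i/\sqrt n$, with $x_i^\perp$ projected orthogonally to $M_i$. The choice $b=0$ gives Sollich's *orthogonal queries*.

We also allow finite mixtures of these rules, with probabilities depending continuously on $\alpha$. As noted in Ref. [3], symmetries between hidden units have to be broken. We do this by replacing each step, with probability $\zeta$, by a *hint*: a uniformly chosen index $i$, a random input, and the value of $\operatorname{sgn}\lambda_i$. As usual for a symmetry breaking field, $\zeta\to0$ after $n\to\infty$. For the TCM we shall see that hints can be avoided.

The order parameter is $[M,M]$. By a *learning curve* $Q(\alpha)$ we mean any subsequential limit in law of $\alpha\mapsto[M,M]$, in $L^1_{\rm loc}$, under these two limits. To describe it, let $\mathcal H(v)=-v\ln v-(1-v)\ln(1-v)$, let $z$ denote standard Gaussian variables, and put $\varphi_P(u)=\mathbb E\,\varphi(u+\sqrt{\mathbf 1-P}\,z)$. A query chosen at overlap $Q<\mathbf 1$ has a mean field $u$. For filtering, $u$ has the law $\mathcal N(0,Q)$ reweighted by $a(\varphi_Q(u))$. For construction, $u=Qb$. A better informed student, with overlap $Q\le P\le\mathbf 1$, would see the mean field $u'=u+\sqrt{P-Q}\,z$. Its advantage in predicting the answer is

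$$I(P|Q)=\mathbb E\,\mathcal H(\varphi_Q(u))-\mathbb E\,\mathcal H(\varphi_P(u')).\tag{1}$$

For a mixture we average (1) over the rules. If $P\not\ge Q$, we define $I(P|Q)$ as the minimum of $I(P'|Q)$ over all $P'\le\mathbf 1$ with $P'\ge P$ and $P'\ge Q$. Finally, let

$$R(P)=-\frac1{2K}\big[\operatorname{tr}P+\ln\det(\mathbf 1-P)\big].$$

**Theorem 1.** *Learning curves exist. Almost surely, each has a nondecreasing, right-continuous version with $0\le Q<\mathbf 1$. Write $I_t(P)=I(P|Q(t))$, evaluated for the rule in force at time $t$. Then for every $\alpha$,*

$$\int_0^\alpha I_t(P)\,dt\le R(P)\quad\text{for all }0\le P<\mathbf 1,\qquad\text{with equality at }P=Q(\alpha).\tag{2}$$

*In the same limit the generalization error of Gibbs learning is $\epsilon_g=2\,\mathbb E[\varphi_Q(u)(1-\varphi_Q(u))]$, with $Q=Q(\alpha)$ and $u\sim\mathcal N(0,Q)$. For a noise free teacher, the logarithm of the prior measure of the version space, divided by $N$, tends to $s(\alpha)=-\int_0^\alpha I_t(\mathbf 1)\,dt$.*

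Thus the present overlap globally maximizes a potential determined by the past overlaps. For random examples, $I(P|Q)$ has the form $\Psi(P)-\Psi(Q)$ when $P\ge Q$, and one recovers the familiar maximization of $\alpha\Psi-R$ [5,6].

The proof adds a Gaussian side channel and derives a Hamilton–Jacobi equation, following Refs. [11,12]. It adds examples one at a time, as in Ref. [13]. There are two obstacles. First, changing one example changes all later queries, so the usual proofs of self-averaging fail. We therefore derive the equation for each realization separately, in steps (ii)–(iv). Second, for $K>1$ the Hamiltonian $I_t$ need not be convex, and it changes with time. Steps (v)–(viii) use only its convexity along ordered families of matrices. Until the last paragraph of the proof, $\zeta>0$ is fixed and $I$ includes the hints. These are random examples for the output function $1\{\lambda_i>0\}$.

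*(i) Properties of $I$.* Before reweighting, each joint moment of $\varphi_Q(u)$ and $\varphi_P(u')$ has the form

$$\mathbb E\prod_l\varphi(\lambda^l),\qquad \lambda^l=u+\sqrt{\mathbf 1-Q}\,z^l\quad\text{or}\quad\lambda^l=u'+\sqrt{\mathbf 1-P}\,z^l,\tag{3}$$

with independent $z^l$. Each $\lambda^l$ has a density, so these moments are continuous in $(P,Q)$. Moments determine a law on $[0,1]^2$, and $0<\varphi_Q<1$. Hence $I$ is continuous on $\{0\le Q\le P\le\mathbf 1,\ Q<\mathbf 1\}$.

Now let $D\ge0$ and $P+D<\mathbf 1$. Along $P+\beta D$, $0\le\beta\le1$, realize $u'$ as a Brownian motion with covariance $D$. The value $v_\beta$ and gradient $d_\beta$ of $\varphi_{P+\beta D}$ at $u'$ are bounded martingales. Itô's formula gives

$$\frac{d}{d\beta}I(P+\beta D|Q)=\frac12\,\mathbb E\left[\frac{d_\beta^{\rm T}Dd_\beta}{v_\beta}+\frac{d_\beta^{\rm T}Dd_\beta}{1-v_\beta}\right].\tag{4}$$

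The bracket is nonnegative and jointly convex in $(v_\beta,d_\beta)$, so its mean is nondecreasing in $\beta$. Thus $I$ is nondecreasing and convex along increasing segments, including by continuity those that reach the boundary. *Jensen's inequality therefore holds for $I(\cdot|Q)$ on any totally ordered family.* For a finite family, replace the two largest members by their weighted mean and use induction. The general case follows by continuity.

*(ii) Concentration.* For $h\ge0$ let $Y_h=W\sqrt h+Z$, with $Z$ an independent standard Gaussian matrix. The query rule never sees $Y_h$. Let $\mathcal F_{t,h}$ be generated by $Y_h$ and the first $\lfloor tN\rfloor$ steps. Write $M_{t,h}$ and $C_{t,h}$ for the corresponding posterior mean and $N\times N$ covariance.

Passing from $h$ to $h+\beta\mathbf 1$ is equivalent to observing in addition $\sqrt\beta\,W$ in independent standard Gaussian noise. For any such channel, $d\,\mathbb E\operatorname{tr}C/d\beta=-\mathbb E|C|^2$ [14]. Hence $\int_0^\infty\mathbb E|C_{t,h+\beta\mathbf 1}|^2d\beta\le N$, and $\mathbb E|C_{t,h}|^2=O(n)$ on average over bounded sets of $(t,h)$.

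At $h=0$ we use the hints. Given $x$, a binary answer changes $M$ in mean square by $|\mathrm{Cov}(W,y)|^2/\mathrm{Var}(y)\ge|\mathrm{Cov}(W,y)|^2$, where covariances refer to the current posterior. For a hint on unit $i$ we have $\mathbb E_x[x_iy]=\sqrt{2/\pi}\,w_i/|w_i|$. Bessel's inequality in $x$ then gives, for the increment $\Delta M$ in one step,

$$\mathbb E|\Delta M|^2\ge\frac{2\zeta}{\pi K}\,\mathbb E\big|\mathrm{Cov}(W,w_i/|w_i|)\big|^2 .$$

The left sides sum to at most $N$, since $M$ is a martingale. By Cauchy–Schwarz, replacing $|w_i|$ by $\sqrt n$ changes the covariance by $O(1)$ in mean. Hence $\mathbb E|C_{t,0}|=o(n)$ on average over bounded intervals of $t$.

Define
$$\Omega_n(t,h)=[W,W]-\mathbb E_Z[W-M_{t,h},W-M_{t,h}],$$
which is a function of the teacher and the training data only. The average over $Z$ has a negligible effect. Indeed, let $X$ be the $(i,j)$ entry of $[W-M,W-M]$, and let $C_{\cdot i}=\mathrm{Cov}(W,w_i)$. Then
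$$|\nabla_ZX|\le n^{-1}\|h\|^{1/2}\big(|C_{\cdot i}(w_j-M_j)|+|C_{\cdot j}(w_i-M_i)|\big).$$
Each norm in the parentheses has conditional mean square at most $|C|^3$. The Gaussian inequality $\mathbb E_Z|X-\mathbb E_ZX|\le\sqrt{\pi/2}\,\mathbb E_Z|\nabla_ZX|$ [15] bounds the mean fluctuation by ${\rm const}\cdot\mathbb E|C|^{3/2}/n$. On average over $(t,h)$ this is $O(n^{-1/4})$.

Call $(t,h)$ *good* if this fluctuation and $\mathbb E|C_{t,h}|/n$ both tend to zero. Along a subsequence, a.e. $(t,h)$ is good, and so is $(t,0)$ for a.e. $t$. At a good point, let $A$ be any matrix with $\mathbb E|A|^2=O(n)$ that is independent of $W$ given $\mathcal F_{t,h}$. The entries of $[A,W-M_{t,h}]$ have conditional mean square at most $\|C\|\,|A|^2/n^2$, so

$$[A,W-M_{t,h}]\to0\quad\text{in }L^1.\tag{5}$$

Taking $M_{t,h}$ and then $M_{t,h}-A$ as the first argument gives

$$\Omega_n(t,h)=[M_{t,h},M_{t,h}]+o(1),\qquad \mathbf 1-\Omega_n(t,h)\le[W-A,W-A]+o(1).\tag{6}$$

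*(iii) Ordering and passage to the limit.* Let $t'\le t$ and $h'\le h$, with both points good. A copy of $Y_{h'}$ can be made from $Y_h$ and independent noise. Use the resulting $M_{t',h'}$ as $A$ in (6). Since $\Omega_n$ does not depend on the noise, we obtain
$$\Omega_n(t',h')\le\Omega_n(t,h)+o(1)$$
in probability, and not just in expectation. Similarly, if $h\ge\beta\mathbf 1>0$ and $(t,0)$ is also good, we may take $A=(1-\kappa)M_{t,0}+\kappa Y_{\beta\mathbf 1}/\sqrt\beta$. This yields

$$\mathbf 1-\Omega_n(t,h)\le(1-\kappa)^2\big(\mathbf 1-\Omega_n(t,0)\big)+(\kappa^2/\beta)\mathbf 1+o(1).\tag{7}$$

Choose a countable dense set of good points $(t,h)$ for which $(t,0)$ is also good, and include these points $(t,0)$. By a further subsequence and Skorokhod's representation, we may assume that $\Omega_n$ converges almost surely on this set. The noises $Z$ are kept independent of all teachers and data.

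The limits are ordered and lie between $0$ and $\mathbf 1$. Define $\Omega(t,h)$ as their limit from $t'>t$, $h'>h$. Define $Q(t)$ as their limit from $t'>t$ along $h=0$. Both functions are nondecreasing and right-continuous, hence continuous a.e., and $Q(t)\le\Omega(t,0)$. Squeezing between points of the countable set gives $\Omega_n\to\Omega$ and $\Omega_n(\cdot,0)\to Q$ in probability at a.e. point. Since second moments are bounded, convergence also holds in mean in $L^1_{\rm loc}$.

*(iv) The evolution equation.* Let $\langle\cdot\rangle$ average $W'$ over the posterior given $\mathcal F_{t,0}$. The likelihood ratio of $Y_h$ against pure noise is
$$\mathcal L_{t,h}=\Big\langle\exp\operatorname{tr}\big(W'^{\rm T}Y_h\sqrt h-\tfrac12W'^{\rm T}W'h\big)\Big\rangle .$$
Put $G_n=N^{-1}\mathbb E_Z\ln\mathcal L_{t,h}$. By Gaussian integration by parts, its derivative in $h$ along $D$ is
$$N^{-1}\mathbb E_Z\operatorname{tr}\big[D(M^{\rm T}W-\tfrac12M^{\rm T}M)\big]=D\cdot\Omega_n .$$
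So $G_n$ converges in $L^1_{\rm loc}$ to $G(t,h)=\int_0^1h\cdot\Omega(t,\beta h)\,d\beta$, and $\nabla G=\Omega$ weakly. At $t=0$ the law of large numbers gives
$$N^{-1}\ln\mathcal L_{0,h}\to\psi(h)=\mathbf 1\cdot h-\frac1{2K}\ln\det(\mathbf 1+h).$$
The function $\psi$ is convex. For $0\le P\le\mathbf 1$ we have $\sup_{h\ge0}[P\cdot h-\psi(h)]=R(P)$, which is infinite unless $P<\mathbf 1$.

Let $v(x)$ and $v'(x)$ be the predictive probabilities given $\mathcal F_{t,0}$ and $\mathcal F_{t,h}$. Given the past, the next input is independent of $(W,Z)$. By Bayes' rule, each step therefore multiplies $\mathcal L$ by the ratio of the probabilities that $v'$ and $v$ assign to the observed answer. The logarithms of these probabilities have bounded second moments. In their respective filtrations, their conditional means are $-\mathbb E_x\mathcal H(v')$ and $-\mathbb E_x\mathcal H(v)$. The two martingale remainders are $O(\sqrt N)$, so in $L^1$

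$$N^{-1}\ln\mathcal L_{t,h}=\psi(h)+\int_0^t\mathbb E_x\big[\mathcal H(v)-\mathcal H(v')\big]dt'+o(1).\tag{8}$$

In particular $h\cdot Q(t)\le G\le\psi+t\ln2$. Hence $R(Q(t))\le t\ln2$ and $Q(t)<\mathbf 1$. Taking $\kappa$ small in the limit of (7) now shows that $\Omega(t,h)>Q(t)$ whenever $h>0$.

To evaluate (8), write the joint moments of $v(x)$ and $v'(x)$, before any filtering, as averages of $\prod_l\varphi(\lambda^l)$. Here $\lambda^l$ is the field of a replica $W^l$, and the replicas are drawn independently from one or the other posterior. Given $\mathcal F_{t,0}$, each replica has the law of $W$, and two replicas are independent unless both come from the second posterior. By (5), for a.e. $(t,h)$, the overlap of two distinct replicas tends to $\Omega(t,h)$ if both come from the second posterior, and to $Q(t)$ otherwise. Also $[W^l,W^l]\to\mathbf 1$ and $[W^l,M_{t,0}]\to Q(t)$.

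For a random input the fields are Gaussian with these overlaps as covariances. For a constructed input they are Gaussian with means $Q(t)b+o(1)$, and their covariances are reduced by $Q(t)+o(1)$. This is because the component of $W^l-M_{t,0}$ along the mean weight vectors has mean square at most $K^2\|C_{t,0}\|=o(n)$. In both cases the moments tend to (3) with $P=\Omega(t,h)$. The joint law of $(v,v')$ therefore converges, also after reweighting by $a(v)$.

This proves the formula for $\epsilon_g$. It also proves that for $s$, because the measure of the version space is the product of the predictive probabilities of the answers. Moreover, (8) becomes

$$\partial_tG=I_t(\Omega),\quad\nabla G=\Omega\quad\text{a.e.},\qquad G(0,h)=\psi(h),\qquad G(t,0)=0.\tag{9}$$

Thus $G$ is Lipschitz and $G\ge\psi$. Letting $h\to0$ in the integrated form of (9) gives $I_t(\Omega(t,0))=0$ for a.e. $t$. A hint on unit $i$ contributes a positive amount to $I(P|Q)$ if $P_{ii}>Q_{ii}$. Hence $\Omega(t,0)=Q(t)$, first a.e. and then everywhere by right-continuity.

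*(v) Smoothing.* The rest of the argument is deterministic. Fix $\alpha$ and let $t\le\alpha$. By (i) and compactness, there is a function $\omega(\delta)$, tending to zero with $\delta$, such that for $P,P'$ between $Q(t)$ and $\mathbf 1$,

$$P\le P'+\delta\mathbf 1\quad\Longrightarrow\quad I_t(P)\le I_t(P')+\omega(\delta).\tag{10}$$

For $0<\eta<1$, let a bar denote the average over $0\le\beta\le\eta$. Put $\Omega_\beta=\Omega(t,h+\beta\mathbf 1)$ and $G^\eta(t,h)=\overline{G(t,h+\beta\mathbf 1)}$. Then $G\le G^\eta\le G+\eta$. Since the $\Omega_\beta$ are totally ordered, (i) and (9) give

$$\nabla G^\eta=\bar\Omega,\qquad\partial_tG^\eta=\overline{I_t(\Omega_\beta)}\ge I_t(\bar\Omega).\tag{11}$$

Outside a countable set of times, (11) holds for *every* $h\ge0$, and both derivatives are jointly continuous at $(t,h)$. To see this, discard the countably many discontinuities of the monotone maps $Q$ and $t\mapsto\Omega(t,\cdot)\in L^1_{\rm loc}$. For any $h$, all but countably many $\beta$ are continuity points of $\beta\mapsto\Omega_\beta$. Matrices near $h+\beta\mathbf 1$ lie between $h+(\beta\pm\delta)\mathbf 1$, so $\Omega$ is jointly continuous at $(t,h+\beta\mathbf 1)$ for these $\beta$. Dominated convergence finishes the argument.

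Monotonicity also gives, for $D\ge0$,

$$G(t,h+D)-G(t,h)\ge D\cdot\Omega(t,h),\qquad\bar\Omega(t,h+D)\le\bar\Omega(t,h)+\frac{\|D\|}{\eta}\mathbf 1.\tag{12}$$

Below we use the fact that a maximum or minimum of functions of $t$ has the same derivative as a member attaining it, wherever both derivatives exist.

*(vi) The inequality in (2).* Define the concave function
$$m_t(P)=\inf_{h\ge0}\,[G(t,h)-P\cdot h],$$
and define $m_t^\eta$ in the same way from $G^\eta$. For $0\le P<\mathbf 1$ the infimum is attained in a bounded set, because $G\ge\psi$. At a minimizer for $m^\eta_t$,

$$\bar\Omega\ge P,\qquad(\bar\Omega-P)\cdot h=0.\tag{13}$$

By (11), $\partial_tm^\eta_t(P)\ge I_t(P)$ for a.e. $t$. Letting $\eta\to0$, we find

$$m_t(P)\ge m_{t_0}(P)+\int_{t_0}^tI_{t'}(P)\,dt'\qquad(t_0\le t).\tag{14}$$

Since $m_0=-R$ and $m_\alpha\le G(\alpha,0)=0$, the inequality follows.

*(vii) Convexity of $G(t,\cdot)$.* We adapt the concavity maximum principle [16]. With $h=(h_1+h_2)/2$, maximize
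$$2G^{\eta^4}(t,h)-G^\eta(t,h_1)-G^\eta(t,h_2)-\eta\,\mathbf 1\cdot(h_1+h_2)$$
over $h_1,h_2\ge0$. The maximum is attained because $G-\psi$ is bounded and $\psi$ is convex. At $t=0$ it is at most $2\eta^4$.

At a maximizer put $\Omega'=\Omega(t,h+\eta^4\mathbf 1)$. Replacing $h_1$ by $h_1+2D$, with $D\ge0$, cannot increase the expression. So (12) gives
$$D\cdot\Omega'-\eta^4\le D\cdot\big[\bar\Omega(t,h_1)+(2\|D\|/\eta+\eta)\mathbf 1\big].$$
Take $D=\eta^2ee^{\rm T}$, where $e$ is any unit vector (any coordinate vector in a tree). Then $\Omega'\le\bar\Omega(t,h_1)+(2K+3)\eta\mathbf 1$, and likewise for $h_2$. By (10) and (11), the time derivative of the maximum is at most
$$2I_t(\Omega')-I_t(\bar\Omega(t,h_1))-I_t(\bar\Omega(t,h_2))\le2\omega\big((2K+3)\eta\big).$$
Integrating and letting $\eta\to0$ proves midpoint convexity, hence convexity. It follows that $\Omega(t,h)$, being a limit of gradients, is a subgradient:

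$$m_t(\Omega(t,h))=G(t,h)-\Omega(t,h)\cdot h.\tag{15}$$

*(viii) The equality in (2).* Let $\mathcal D=\{P:Q(\alpha)\le P\le(Q(\alpha)+\mathbf 1)/2\}$. For $\delta>0$ define
$$V_t(P)=m_t(P)+\int_t^\alpha I_{t'}(P)\,dt'+\delta\,(\mathbf 1+P)\cdot(\mathbf 1+P),\qquad U(t)=\max_{\mathcal D}V_t .$$
Both are Lipschitz in $t$, and nondecreasing by (14). We show that $U$ is constant when $\delta$ is small.

Since $\Omega(\alpha,0)=Q(\alpha)$, the function $m_\alpha$ vanishes at $Q(\alpha)$ and is negative elsewhere on $\mathcal D$. So the maximizers $P$ of $V_\alpha$ tend to $Q(\alpha)$ as $\delta\to0$. Given such a $P$, put $h=2\delta(\mathbf 1+P)$ and $P'=\Omega(\alpha,h)$. For small $\delta$ we have $P'\in\mathcal D$. By (15), $m_\alpha(P')\ge m_\alpha(P)-(P'-P)\cdot h$, and hence
$$V_\alpha(P')\ge V_\alpha(P)+\delta\,(P'-P)\cdot(P'-P).$$
Therefore $P=P'>Q(\alpha)$, and all maximizers are interior to $\mathcal D$. By compactness there is $0<\kappa<1$ such that every $P\in\mathcal D$ with $V_\alpha(P)\ge U(\alpha)-2\kappa$ has its closed $\kappa$-ball, in operator norm, inside $\mathcal D$.

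Define $V^\eta_t$ and $U^\eta$ using $m^\eta_t$, with $\eta<\kappa$. Consider a time at which (11) holds and $U(t)\ge U(\alpha)-\kappa$. Let $P$ maximize $V^\eta_t$, and let $h$ be any minimizer for $m_t^\eta(P)$. Then $V_\alpha(P)\ge V_t(P)\ge U(\alpha)-2\kappa$. So the totally ordered matrices
$$P_\beta=P+\kappa(\Omega_\beta-P)$$
lie in $\mathcal D$. By (13), their mean is at least $P$.

We compare the three terms of $\overline{V^\eta_t(P_\beta)}$ with those of $V_t^\eta(P)$. By (13) and (15), $\overline{m^\eta_t(\Omega_\beta)}\ge m^\eta_t(P)-\eta$, so by concavity the first term falls by at most $\kappa\eta$. The second does not fall, by (i). The third rises by at least $\delta\kappa^2\,\overline{|\Omega_\beta-P|^2}/2K$. Since $P$ is a maximizer,

$$\overline{|\Omega_\beta-P|^2}\le\frac{2K\eta}{\delta\kappa}.\tag{16}$$

For $t_0<t$, let $h_0$ be a minimizer for $m^\eta_{t_0}(P)$. Then
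$$U^\eta(t)-U^\eta(t_0)\le G^\eta(t,h_0)-G^\eta(t_0,h_0)-\int_{t_0}^tI_{t'}(P)\,dt'.$$
As $t_0\uparrow t$, a subsequence of the $h_0$ converges to a minimizer $h$ at time $t$. By the continuity in (v), the derivative of $U^\eta$ is at most $\overline{I_t(\Omega_\beta)}-I_t(P)$. By (10) and (16), this bound tends to zero with $\eta$, uniformly in $t$. Thus $U$ is constant on the interval where $U\ge U(\alpha)-\kappa$. By continuity, that interval is all of $[0,\alpha]$.

A maximizer $P$ of $V_0$ therefore also maximizes $V_\alpha$, and $V_0(P)=U(\alpha)\ge0$. Letting $\delta\to0$ gives $\int_0^\alpha I_t(Q(\alpha))\,dt\ge R(Q(\alpha))$, as required.

It remains to let $\zeta\to0$. The nondecreasing curves with $R(Q(t))\le t\ln2$ form a compact set, and the hints change $I$ by at most $\zeta\ln2$. By (i), the extended function $I(P|Q)$ is lower semicontinuous, so the inequality in (2) survives by Fatou's lemma. The equality survives at continuity points of $Q$, and then everywhere by right-continuity. The formulae for $\epsilon_g$ and $s$ pass to the limit by (i). ∎

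Hints were used only in (ii) and at the end of (iv). In a tree of majority gates, $\varphi_P$ is strictly increasing in every field for $P<\mathbf 1$. Thus $I(P|Q)>0$ whenever $P\ge Q$ and $P\ne Q$, which settles (iv). Also $\mathbb E_x[x_iy]$ is a fixed positive multiple of $w_i/|w_i|$, so in (ii) ordinary random examples can replace the hints. For filtering, even these are unnecessary. Let $a_\delta$ be the minimum of $a$ on $\{4v(1-v)\ge\delta\}$. Since $|\mathrm{Cov}(W,y)|^2\le4v(1-v)\langle|W|^2\rangle$, we have for a random input
$$\mathbb E|\mathrm{Cov}(W,y)|^2\le\delta N+a_\delta^{-1}\,\mathbb E|\Delta M|^2 .$$
As $\delta$ is arbitrary, Bessel's inequality again gives $\mathbb E|C_{t,0}|=o(n)$ on average. For query by committee in these trees, Theorem 1 therefore holds with $\zeta=0$.

We now apply the theorem to wide trees of majority gates, with $L\ge1$ hidden layers and odd fan-in $B$, so that $K=B^L$. The TCM is the case $L=1$. With $\Phi$ the normal distribution function, define
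$$f(q)=\frac2\pi\arcsin q,\qquad J(\rho)=\ln2-\mathbb E\,\mathcal H\Big(\Phi\big(z\sqrt{\rho/(1-\rho)}\big)\Big).$$
In logarithmic variables $\xi\ge0$, put
$$j(\xi)=J(1-e^{-\xi}),\qquad\ell(\xi)=-\ln[1-f(1-e^{-\xi})],$$
$$\chi_0(\xi)=\tfrac12(\xi-1+e^{-\xi}),\qquad\chi_L=\chi_{L-1}\circ\ell^{-1}.$$
The limiting curves obey an equation of the form

$$\chi'(\tau(\alpha))=\int_0^\alpha\gamma'\big(\tau(\alpha)-\tau(t)\big)\,dt.\tag{17}$$

**Theorem 2.** *In each of the following cases, (17) has a unique nonnegative, nondecreasing solution.*

*(a) For query by committee, as $B\to\infty$ and then $k\to\infty$, the error tends to $\pi^{-1}\arccos(1-e^{-\tau})$, where $(\chi,\gamma)=(\chi_L,j)$. For large $\alpha$ this is asymptotic to ${\rm const}\cdot2^{-\alpha/2^L}$.*

*(b) For orthogonal queries and $L=1$, as $K\to\infty$ the error tends to $\pi^{-1}\arccos f(1-e^{-\tau})$, where $(\chi,\gamma)=(\chi_0,j\circ\ell)$.*

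*For $L=1$, both limits satisfy $\epsilon_g\sim2\pi^{-3/2}(2/e)^{1/4}e^{A/2}\,2^{-\alpha/2}$. With $\Delta(\theta)=1-J(1-2\theta/\pi)/\ln2$, the respective constants are*

$$A_{\rm a}=\int_0^{\pi/2}\frac{\Delta(\theta)}{\theta}\,d\theta,\qquad A_{\rm b}=\int_0^{\pi/2}\frac{\Delta(\theta)}{2\tan(\theta/2)}\,d\theta.\tag{18}$$

For $L=1$, the two versions of (17) are the two saddle point equations of Ref. [3].

To prove the theorem we first solve (17). By (4), $j'(\xi)=\frac12\mathbb E\,T(z\sqrt{e^\xi-1})$, where $T=\Phi'^2/[\Phi(1-\Phi)]$. Now $T(z)$ is the product of the Gaussian hazard rates at $z$ and $-z$. The hazard rate has slope less than one and is therefore log-concave, so $T$ decreases in $|z|$. Hence $j'$ is positive and decreasing. It is also Lipschitz and $O(e^{-\xi/2})$, and $j(\infty)=\ln2$.

With $\cos\theta=1-e^{-\xi}$ one finds $\ell'=\tan(\theta/2)/\theta$, which decreases to $\frac12$. So in both cases $\gamma'$ is positive, decreasing and Lipschitz. Also $\chi'(0)=0$, $\chi''$ is positive and decays exponentially, and $\chi_L'(\infty)=2^{L-1}$.

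If $\tau$ and $\tilde\tau$ both solve (17), subtract the two equations. Since $\gamma'$ decreases, on any bounded interval we obtain

$$|\tau(\alpha)-\tilde\tau(\alpha)|\le{\rm const}\int_0^\alpha|\tau(t)-\tilde\tau(t)|\,dt.\tag{19}$$

Gronwall's lemma gives uniqueness. For existence, regard $\gamma'/\gamma'(0)$ as the tail of a probability law, which has mean $\ln2/\gamma'(0)$. Its renewal measure $\nu$ satisfies $\gamma'*\nu=\gamma'(0)$. Hence (17) is solved by
$$\frac{d\alpha}{d\tau}=\frac{\chi''*\nu}{\gamma'(0)}>0 .$$
By the key renewal theorem [17], $\chi''*\nu$ tends to $\int_0^\infty\chi''$ divided by the mean. So $d\alpha/d\tau\to\chi'(\infty)/\ln2$. Integrating (17) gives $\chi=\gamma*(d\alpha/d\tau)$, and therefore
$$\alpha\ln2-\chi(\tau)\to A=\chi'(\infty)\int_0^\infty\Big(1-\frac{\gamma(\xi)}{\ln2}\Big)d\xi .$$
This gives the decay rate in (a), and (18) after a change of variables. For $L=1$, write the hidden unit overlap as $\cos\theta$. Then in both cases $\chi=-\frac12-\frac12\ln(\theta^2/2)+o(1)$ and $\epsilon_g\sim2\pi^{-3/2}\sqrt\theta$, which yields the prefactor.

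Next we derive (17) in case (a). Assign to first-layer unit $i$ the value $q_i=Q_{ii}$, and to each gate the average of $f$ over the values of its children. Write the value at the root as $1-e^{-\tau(Q)}$. In (3), different subtrees are independent. Apply the multivariate central limit theorem for bounded summands, layer by layer. It shows that these moments approach those of a single sign unit with overlaps $1-e^{-\tau(Q)}$ and $1-e^{-\tau(P)}$, uniformly as $B\to\infty$. This gives the stated form of $\epsilon_g$.

As $k\to\infty$, the filter concentrates the mean field of that unit at zero. Hence, uniformly for $P\ge Q$ with $\tau(Q)$ bounded,
$$I(P|Q)=j\big(\tau(P)-\tau(Q)\big)+o(1).$$
Each $\chi_l(-\ln(1-r))$ is convex in $r$. Jensen's inequality at every gate gives $R(Q)\ge\chi_L(\tau(Q))$, with equality for multiples of $\mathbf 1$. In particular $\tau(Q(\alpha))$ stays bounded.

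Use multiples of $\mathbf 1$ in the inequality of (2), and this Jensen bound in the equality. It follows that for any limit $\tau(\cdot)$, the value $\tau(\alpha)$ maximizes
$$\int_0^\alpha j\big((\xi-\tau(t))_+\big)\,dt-\chi_L(\xi)$$
over $\xi\ge0$. For $\alpha>0$ we cannot have $\tau(\alpha)=0$, since the right derivative there would be positive. At a positive maximizer the right derivative is at least the left one, because the kink of $j((\cdot)_+)$ is convex. So both vanish, which is (17).

In case (b) we must also show that the hidden units behave alike. Put $\tau_i=-\ln(1-q_i)$, $\xi_i=-\ln(1-P_{ii})$ and $\tilde f(\xi)=f(1-e^{-\xi_+})$. The same central limit argument gives, uniformly,
$$I(P|Q)=J\Big(K^{-1}\sum_i\tilde f(\xi_i-\tau_i)\Big)+o(1).$$
Since $K^{-1}\sum_i\chi_0(\tau_i(\alpha))\le\alpha\ln2$, the empirical laws of the paths $\tau_i(\cdot)$ are tight. Let $\tau(\cdot)$ be a random path with a limiting law, and fix an $\alpha$ at which it is almost surely continuous.

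Subtract the equality in (2) from the inequality. Choose $\xi_i\ge0$ to differ from $\tau_i(\alpha)$ by a bounded continuous functional of the $i$th path, and pass to the limit. Since $J$ is convex, we may bound it below by its tangent. The result is $\mathbb E\,\Gamma(\xi)\le\mathbb E\,\Gamma(\tau(\alpha))$, where
$$\Gamma(\xi)=\int_0^\alpha\Lambda(\alpha,t)\,\tilde f(\xi-\tau(t))\,dt-\chi_0(\xi),\qquad\Lambda(\alpha,t)=J'\big(\mathbb E\tilde f(\tau(\alpha)-\tau(t))\big).$$
By approximation this extends to bounded measurable functionals, so $\tau(\alpha)$ almost surely maximizes $\Gamma$. As before, the right derivative of $\Gamma$ vanishes there.

Almost every path thus solves (17), for a.e. $\alpha$, with the kernel $\Lambda(\alpha,t)\tilde f'$ in place of $\gamma'$. Here $\Lambda$ is deterministic, positive and locally bounded, and $\tilde f'=(2/\pi)\tan(\theta/2)$ is decreasing and Lipschitz on $[0,\infty)$. The estimate (19) applies and shows that the path is deterministic. The kernel then equals $(J\circ\tilde f)'=(j\circ\ell)'$. ∎

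Equation (18) explains a numerical observation of Ref. [3], that orthogonal queries outperform exact ones by about 4%. The ratio of the errors tends to $\exp[-(A_{\rm a}-A_{\rm b})/2]$, which is less than one because $2\tan(\theta/2)>\theta$. From $\mathcal H(v)\ge4v(1-v)\ln2$ we get $4\pi^{-3/2}\sqrt\theta\le\Delta\le1$. Together with $1/\theta-\frac12\cot(\theta/2)\ge\theta/12$, this places the advantage between 3.6% and 5.2%.

We turn to general threshold networks, of any depth and either connectivity, with $K$ fixed and $\alpha\to\infty$. Unit $i$ is *pivotal* for a sign pattern if flipping it changes $g$. Let $\iota_i>0$ be the probability of this for uniform signs, and let $\iota=\min_i\iota_i$. We write $\Sigma=\mathbf 1-Q$ and $c=-\lim\alpha^{-1}\ln\epsilon_g$.

We also introduce *pivotal queries*. With probability $1/(1+\alpha)$, ask a random example. Otherwise choose $i$ uniformly and use the construction with $b_i=0$, the other entries of $b$ being a fixed sign pattern for which $i$ is pivotal. The idea of probing one hidden unit at a time on the decision boundary is Baum's [9].

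**Theorem 3.** *In a threshold network, every learning curve satisfies $\epsilon_g\ge{\rm const}\cdot e^{s}\ge{\rm const}\cdot2^{-\alpha}$. Moreover, the following hold for every learning curve of the rule in question.*

*(a) For query by committee, $\ln\epsilon_g=s+O(\ln\alpha)$, and*
$$c=c_k=\frac{\int[\Phi(1-\Phi)]^k\,\mathcal H(\Phi)\,dz}{\int[\Phi(1-\Phi)]^k\,dz},\qquad\Phi=\Phi(z).$$
*This constant is independent of the network and tends to $\ln2$ as $k\to\infty$.*

*(b) For orthogonal queries and odd $g$, we have $s=-\alpha\ln2$ and $(2K)^{-1}\ln\det\Sigma=s+O(\ln\alpha)$. If the network is also a two-layer tree, the lower and upper limits of $-\alpha^{-1}\ln\epsilon_g$ lie between $K\iota^2/2$ and $K\iota\ln2$.*

*(c) For pivotal queries, $c=\ln2$.*

For the proof, put $\sigma=\sum_i\sqrt{\Sigma_{ii}}$ and let $u\sim\mathcal N(0,Q)$. Let $F$ be Lipschitz on $[0,1]$, zero at the ends and positive inside. As $Q\to\mathbf 1$,

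$$\mathbb E\,F(\varphi_Q(u))=\sum_i\iota_i\sqrt{\frac{\Sigma_{ii}}{2\pi}}\int F(\Phi(z))\,dz+o(\sigma).\tag{20}$$

Indeed, two coordinates of $u$ lie within $\sigma^{2/3}$ of zero with probability $o(\sigma)$. A coordinate outside this range determines the sign of its field, except with probability $o(\sigma)$. Up to $o(\sigma)$, the value $\varphi_Q(u)$ is therefore $0$ or $1$, unless a single small coordinate belongs to a pivotal unit $i$. In that case it is $\Phi(\pm u_i/\sqrt{\Sigma_{ii}})$. The conditional probability that $i$ is pivotal tends to $\iota_i$, and integration over $u_i$ gives (20).

By (3), the left side of (20) is continuous on $0\le Q\le\mathbf 1$. It vanishes only at $Q=\mathbf 1$. Otherwise $\varphi_Q(u)\in\{0,1\}$ almost surely, and the same would hold for all larger $Q$, contradicting (20). So it is bounded above and below by positive multiples of $\sigma$. In particular this is true of $\epsilon_g$.

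Now $\sigma\ge(\det\Sigma)^{1/2K}\ge e^{-R(Q)-1/2}$, and the equality in (2) gives $R(Q(\alpha))\le-s\le\alpha\ln2$. This proves the general bound.

The remaining claims follow from suitable choices of $P$ in (2). We use two elementary facts. A centred Gaussian variable and an estimate with relative residual variance at most $\delta^2$ differ in sign with probability at most $\delta/2$. And by Fano's inequality, if $y$ can be guessed from $u'$ with error probability at most $e_0\le\frac12$, the subtracted term in (1) is at most $\mathcal H(e_0)$.

For (a) we argue in the spirit of Ref. [2]. Taking $F=a$ and $F=a\mathcal H$ shows that the acceptance probability is of order $\sigma$, and that the information gain $I_t(\mathbf 1)$ is bounded below. Choose $P=(1-\delta^2)\mathbf 1$ with $\delta=\sigma(\alpha)/\alpha^2$. At any overlap $P'\ge P$, the guess $g(\operatorname{sgn}u')$ fails with probability at most $K\delta/2$ before filtering. After filtering at a time $t\le\alpha$, it fails with probability $O(\alpha^{-2})$. So (2) gives
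$$-s-o(1)\le R(P)\le\ln(1/\delta),$$
that is, $\sigma\le{\rm const}\cdot\alpha^2e^s$. Hence $\sigma\to0$, and (20) shows that $I_t(\mathbf 1)\to c_k$.

For (b), oddness gives $\varphi_Q(0)=\frac12$, so $s=-\alpha\ln2$. Take $P=\mathbf 1-\delta^2\Sigma(\alpha)$ with $\delta=\alpha^{-2}$. The same guess fails with probability at most $K\delta/2$, so
$$\alpha\ln2-o(1)\le R(P)\le\ln(1/\delta)-(2K)^{-1}\ln\det\Sigma .$$
Together with $R(Q)\le\alpha\ln2$, this proves the claim about the determinant.

In a tree the fields of an orthogonal query are independent and centred. Let $P$ be $Q(\alpha)$ with its $i$th entry set to zero. Then $I_t(Q(\alpha))-I_t(P)$ is the mutual information between $y$ and $u'_i$ given the other coordinates of $u'$. By independence and data processing, this is at most the mutual information between $y$ and $\lambda_i$ given the other fields, which is $\iota_i\ln2$. So (2) gives
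$$-\tfrac12[q_i+\ln(1-q_i)]\le K\iota_i\,\alpha\ln2 .$$

For the opposite bound, let $P^{(i)}$ have the single nonzero entry $P_{ii}=1-\delta^2\Sigma_{ii}(\alpha)$, with $\delta$ small and fixed. Then

$$K\int_0^\alpha I_t(P^{(i)})\,dt\le K R(P^{(i)})\le-\ln\big(\delta\sqrt{\Sigma_{ii}(\alpha)}\big).\tag{21}$$

In a two-layer network $g$ is monotone in each argument, so $|\mathbb E[y\operatorname{sgn}\lambda_i]|=\iota_i$. Pinsker's inequality gives $I_t(P^{(i)})\ge(\iota_i-\delta)^2/2$. Insert this in (21), and let $\alpha\to\infty$ and then $\delta\to0$. Since $\epsilon_g$ is of order $\max_i\sqrt{\Sigma_{ii}}$, part (b) follows.

For (c), suppose first that $\epsilon_g$ does not tend to zero. Take $P=(1-\delta^2)\mathbf 1$ with $\delta$ small and fixed. Since $\mathcal H(v)\ge2v(1-v)$, the random examples alone give
$$I_t(P)\ge\frac{\epsilon_g(t)-\mathcal H(K\delta/2)}{1+t}.$$
The integral of this diverges, contradicting (2). Hence $Q\to\mathbf 1$.

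A query aimed at unit $i$ has fields $\lambda\sim\mathcal N(b-\Sigma b,\Sigma)$. With probability tending to one, the other units take their prescribed signs, so that $y=\pm\operatorname{sgn}\lambda_i$. The mean of $\lambda_i$ is at most $\sigma\sqrt{\Sigma_{ii}}$ in modulus, which is negligible compared with its standard deviation. Any $P'\ge P^{(i)}$ leaves $\lambda_i$ a relative residual variance of at most $\delta^2$. Thus
$$K I_t(P^{(i)})\ge\ln2-\mathcal H(\delta/2)-o(1)$$
as $t\to\infty$, uniformly in $\alpha\ge t$. Inequality (21) holds for either connectivity and now gives $\sqrt{\Sigma_{ii}}\le2^{-\alpha+o(\alpha)}$ for every $i$. With the general lower bound, this proves (c). ∎

These results answer the two questions of Ref. [3]. For query by committee, the decay constant does not deteriorate as $1/\ln K$. At any fixed size it is the same as for a single unit. If the width of a majority tree is sent to infinity first, it is halved by each hidden layer.

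Orthogonal queries are, in the thermodynamic limit, exact minimum entropy queries in the fully connected committee machine and in every odd two-layer threshold network. This needs neither large $K$ nor any decoupling of the hidden units. Minimum entropy does not, however, ensure good generalization. A tree with output weights $(K-2,1,\dots,1)$, $K\ge3$, has $\iota=2^{2-K}$. Its error then decays at a rate of at most $K2^{2-K}\ln2$, although every query yields a full bit. Pivotal queries cost no more to construct, and they restore the rate $\ln2$ by sharing the information equally among the units.

Several questions remain. We have proved that the learning curve is unique only in the wide limits of Theorem 2; for general finite networks, our statements apply to all subsequential limits. For orthogonal queries in fully connected networks we have determined the decay of $\det\Sigma$, but not that of $\epsilon_g$. Finally, our constructions are cheap in the sense of Ref. [3]: they avoid filtering but assume that posterior means are available. Whether an efficient approximation to these means can follow the same learning curves is open.

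&nbsp;

[1] H. S. Seung, M. Opper and H. Sompolinsky, in *Proceedings of COLT 1992*, p. 287.

[2] Y. Freund, H. S. Seung, E. Shamir and N. Tishby, Mach. Learn. **28**, 133 (1997).

[3] P. Sollich, *Learning from minimum entropy queries in a large committee machine*, Phys. Rev. E **53**, R2060 (1996); arXiv:adap-org/9604001.

[4] W. Kinzel and P. Ruján, Europhys. Lett. **13**, 473 (1990).

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[6] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborová, arXiv:1806.05451. The revised version notes that later interpolation methods can avoid the technical assumption.

[7] H. Cui, L. Saglietti and L. Zdeborová, arXiv:1912.03927.

[8] H. Cui, F. Mignacco and F. Mori, arXiv:2610.23477.

[9] E. B. Baum, IEEE Trans. Neural Netw. **2**, 5 (1991).

[10] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis, arXiv:2312.16616.

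[11] J.-C. Mourrat, Ann. Appl. Probab. **30**, 2234 (2020).

[12] H.-B. Chen and J. Xia, arXiv:2108.12615.

[13] G. Reeves and H. D. Pfister, IEEE Trans. Inf. Theory **65**, 2252 (2019).

[14] M. Payaró and D. P. Palomar, IEEE Trans. Inf. Theory **55**, 3613 (2009).

[15] G. Pisier, in *Probability and Analysis*, Lecture Notes in Mathematics 1206 (Springer, 1986), p. 167.

[16] N. J. Korevaar, Indiana Univ. Math. J. **32**, 603 (1983).

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Chap. XI.
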